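# Tractable Causal Effects for OrderSPNs by Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

An OrderSPN of size $M$ can represent a distribution over exponentially many causal graphs on $d$ variables. Wang, Wicker and Kwiatkowska (2022) showed that, for linear Gaussian models, all pairwise causal effects can nevertheless be averaged over this distribution in $O(d^3M)$ time and $O(d^2M)$ space. We give a short, self-contained proof, which replaces their case analysis of directed paths by one identity: if $B_2B_1=0$, then $I-B_1-B_2=(I-B_2)(I-B_1)$. We also compute exactly the leaf expectations that were previously estimated by sampling. For tree-shaped circuits, the same identity lowers the time to $O(d^2M)$ and gives the variances of all effects in $O(d^3M)$ time.

## 1. Introduction

Observational data rarely single out one causal graph. A Bayesian estimate of a causal effect therefore averages over directed acyclic graphs (DAGs). In a linear model, the effect in each DAG is itself a sum over directed paths, so the estimate involves two nested sums of exponential size.

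Wang et al. (2022) introduced OrderSPNs, a class of probabilistic circuits for which this average is tractable. Their Proposition 4 states that all pairwise averaged effects can be computed in $O(d^3M)$ time and $O(d^2M)$ space. We regard it as their main result. Their other inference guarantees adapt general facts about circuits, whereas this one needs a separate argument, because a single path involves many leaves of the circuit.

Does that argument have to keep track of paths? We show that it does not. The contributions of this paper are:

- A proof of the full result from one matrix identity (Proposition 1, proved in Appendix A). It covers every OrderSPN, including those that are irregular, are not deterministic, or have shared nodes. It uses no proposition of the original paper.
- An exact computation of the expectations needed at the leaves, within the precomputation budget that OrderSPNs already use (Proposition 2).
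- A saving of a factor $d$, and exact variances, for tree-shaped circuits (Proposition 3).

The proof of Proposition 1 does not depend on the other two.

## 2. Related Work

The closest work, and the only earlier proof known to us, is Appendix C of Wang et al. (2022). It attaches a restricted path sum to every circuit node and pair of variables. At a product node it distinguishes three cases, according to where the two variables lie. In the hardest case it cuts each path at an exit point and rearranges the resulting sums. The bottom-up pass, with linearity at sum nodes and independence at product nodes, is their idea, and we keep it. We remove the restricted path sums, the cases and the cutting argument. In later work, Zhao et al. (2025) replace the leaf computations of OrderSPNs by learned circuits, and Zhang et al. (2026) use OrderSPNs as a baseline for tail probabilities of effects.

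The algebra we use is classical. Path sums go back to Wright (1934), and their expression as $(I-B)^{-1}$ is standard (Sobel, 1990). Viinikka et al. (2020) apply this formula to one sampled graph at a time. Writing an inverse as a product of matrices that each differ from $I$ in one column is the *product form of the inverse* (Dantzig & Orchard-Hays, 1954). Our observation is that the product nodes of an OrderSPN carry out this factorization, with independent factors.

Evaluating a circuit on values other than probabilities is also an established idea. Kimmig et al. (2017) develop it for commutative semirings, and Khosravi et al. (2019) compute expectations and moments by recursion on circuits. Our values are matrices, so the order of the children of a product node matters.

## 3. Background

### 3.1. Linear Causal Effects

**Linear models.** Let $G$ be a DAG on $\{1,\dots,d\}$, with $d\ge2$, and let $G_j$ be the parent set of $j$. A linear Gaussian model on $G$ has the form $\mathbf X=\mathbf XB+\boldsymbol\epsilon$, where $B_{ij}=0$ unless $i\in G_j$. For $i\ne j$, the causal effect $E_{ij}(B)$ is the sum, over directed paths from $i$ to $j$, of the product of the edge weights.

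The entry $(B^k)_{ij}$ is the corresponding sum over walks of length $k$. In a DAG every walk is a path, so $B^d=0$ and

$$
(I-B)^{-1}=I+B+\dots+B^{d-1},\qquad E_{ij}(B)=\big[(I-B)^{-1}\big]_{ij}. \tag{1}
$$

**Bayesian averaging.** Given a distribution $q$ over DAGs, the quantity of interest is

$$
\mathrm{BCE}(i,j)=\mathbb E_{G\sim q}\,\mathbb E_{B\sim q(B\mid G)}\big[E_{ij}(B)\big].
$$

As in the original setting, the weight distribution is *modular*: given $G$, the columns of $B$ are independent and have finite means, and the law of column $j$ depends only on $j$ and $G_j$. The BGe posterior used by Wang et al. has these properties (Viinikka et al., 2020, Section 5).

### 3.2. OrderSPNs

An OrderSPN is a rooted acyclic circuit. Each node has a label $(S_1,S_2)$, consisting of two disjoint sets of variables, and defines a distribution over the parent sets $(G_j)_{j\in S_2}$. The root has label $(\emptyset,\{1,\dots,d\})$ and defines $q$. There are three kinds of node.

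- A **leaf** has label $(S_1,\{j\})$ and carries any distribution over sets $G_j\subseteq S_1$.
- A **sum node** has children $N_c$ with the same label as itself. It draws from $N_c$ with probability $\phi_c$.
- A **product node** has two children $N_1,N_2$, with labels $(S_1,S_{21})$ and $(S_1\cup S_{21},S_{22})$, where $(S_{21},S_{22})$ partitions $S_2$. It draws from both independently.

The original definition also generates a variable order, by concatenation at product nodes. Causal effects do not depend on this order, so we have summed it out. We do not need sum and product nodes to alternate. The size $M$ is the number of circuit edges, and costs count arithmetic operations and stored numbers.

## 4. Tractable Causal Effects by Factorization

### 4.1. Matrix-Valued Evaluation

To each node $N$ we attach a random $d\times d$ matrix $B_N$. Draw $(G_j)_{j\in S_2}$ from $N$, draw the corresponding columns of weights, and set all other columns to zero. At the root this gives $B$. By modularity, the matrix of a sum node is a mixture of its children's matrices, and the matrix of a product node is the sum of two independent matrices, one from each child.

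At a leaf $L$ for variable $j$, we have $B_L=b_Le_j^\top$, where $b_L$ is a random column and $e_j$ is the $j$th unit vector. We call $m_L=\mathbb E[b_L]$ the *leaf mean*.

**Proposition 1.** *Given an OrderSPN of size $M$ with its leaf means, define a $d\times d$ matrix at each leaf $L$ (for variable $j$), sum node $T$ and product node $P$ by*

$$
A_L=I+m_Le_j^\top,\qquad A_T=\sum_c\phi_cA_{N_c},\qquad A_P=A_{N_1}A_{N_2}. \tag{2}
$$

*Then $\mathrm{BCE}(i,j)=(A_{\mathrm{root}})_{ij}$ for all $i\neq j$. Hence all these effects can be computed in $O(d^3M)$ time and $O(d^2M)$ space.*

The reason is that $B\mapsto(I-B)^{-1}$ is affine at a leaf and turns the sum at a product node into a product. Expectation therefore passes through every node. The proof is in Appendix A.

### 4.2. Leaf Distributions

Since leaf distributions are arbitrary, any form of the result needs access to their means. Indeed, if only variable $j$ has parents, and they are drawn from $L$, then the averaged effects on $j$ are exactly the entries of $m_L$. The original proof estimates these means by sampling and leaves that cost out of its bounds. For the leaves used in that paper, they can be found exactly.

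Those leaves are defined by a candidate set $C_j$ and positive scores $p_j$:

$$
L(G_j)\propto p_j(G_j)\,\mathbf 1[G_j\subseteq S_1\cap C_j]. \tag{3}
$$

We use the following description of the BGe posterior (Viinikka et al., 2020, Section 5). Let $R$ be its positive definite $d\times d$ scale matrix, $n$ the sample size, and $\alpha_w>d-1$ the prior degrees of freedom. Given $G_j=U\neq\emptyset$, the weights into $j$ have a multivariate $t$-distribution with $\alpha_w+n-d+|U|+1>1$ degrees of freedom and mean

$$
\beta_j(U)=R_{UU}^{-1}R_{Uj}.
$$

**Proposition 2.** *For leaves of the form (3) with BGe weights, let $K=|C_j|\ge1$. Given $R$ and the scores, a precomputation in $O(K^32^K)$ time and $O(K2^K)$ space makes the exact mean of any leaf for variable $j$ available in $O(d)$ time.*

Both precomputation bounds are $O(3^K)$, the cost that Wang et al. already pay per variable for their other queries. The proof is in Appendix B.

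### 4.3. Tree-Shaped Circuits

The regular OrderSPNs learned by Wang et al. are trees. On a tree, associativity lets us pass a vector through (2) without forming any matrix product. Second moments can be passed through in the same way.

**Proposition 3.** *For a tree-shaped OrderSPN with given leaf means, all $\mathrm{BCE}(i,j)$ can be computed in $O(d^2M)$ time and $O(dM)$ space. If the moments $W_L=\mathbb E[b_Lb_L^\top]$ are also finite and given, the variances of all $E_{ij}(B)$ can be computed in $O(d^3M)$ time and $O(d^2M)$ space.*

The proof is in Appendix C. Table 1 collects the bounds.

| Query | Circuit | Time | Space |
|---|---|---|---|
| All averaged effects | Any | $O(d^3M)$ | $O(d^2M)$ |
| All averaged effects | Tree | $O(d^2M)$ | $O(dM)$ |
| All effect variances | Tree | $O(d^3M)$ | $O(d^2M)$ |

*Table 1. Costs given the leaf moments. The first row is the result of Wang et al. (2022).*

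## 5. Conclusion

Averaged causal effects are the value of an OrderSPN whose leaves have been replaced by elementary matrices. Correctness rests on one structural fact: at a product node, no edge from the second child can be followed by an edge from the first. Gaussianity enters only through the formula for the leaf means, so Proposition 1 holds for any linear model with modular weights.

# Appendix

## A. Proof of the Main Result

**Proposition 1 (restated).** *The recursion (2) gives $\mathrm{BCE}(i,j)=(A_{\mathrm{root}})_{ij}$ for all $i\ne j$, in $O(d^3M)$ time and $O(d^2M)$ space.*

*Proof.* The sets $S_1\cup S_2$ and $S_2$ can only shrink from a node to a child. Hence every edge drawn by a node with label $(S_1,S_2)$ starts in $S_1\cup S_2$ and ends in $S_2$, since this holds at the leaves.

We show by induction that each node $N$ draws only acyclic graphs and satisfies

$$
A_N=\mathbb E\big[(I-B_N)^{-1}\big].
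$$

*Leaf.* All edges end at $j$ and none starts there. So the graph is acyclic and $B_L^2=0$. Thus $(I-B_L)^{-1}=I+B_L$, whose mean is $A_L$.

*Sum node.* Every draw is a draw from a child, and the mean under a mixture is the weighted sum of the means.

*Product node.* Let $B_1,B_2$ be the children's matrices. Edges of the second child end in $S_{22}$, where no edge of the first child starts. So no cycle uses edges of both children, the graph is acyclic, and $B_2B_1=0$. Therefore $I-B_1-B_2=(I-B_2)(I-B_1)$, and

$$
(I-B_P)^{-1}=(I-B_1)^{-1}(I-B_2)^{-1}. \tag{4}
$$

The two factors are independent, with finite means $A_{N_1}$ and $A_{N_2}$. Their product therefore has mean $A_{N_1}A_{N_2}=A_P$.

At the root, (1) now gives $(A_{\mathrm{root}})_{ij}=\mathrm{BCE}(i,j)$. The recursion stores one $d\times d$ matrix for each of at most $M+1$ nodes. It spends $O(d^2)$ time per leaf or sum edge and $O(d^3)$ time per product node. ∎

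## B. Computation of Leaf Means

**Proposition 2 (restated).** *For leaves (3) with BGe weights, each leaf mean for variable $j$ is available in $O(d)$ time after a precomputation in $O(K^32^K)$ time and $O(K2^K)$ space.*

*Proof.* Pad $\beta_j(U)$ with zeros to a vector indexed by $C_j$, and put $\beta_j(\emptyset)=0$. For a leaf with label $(S_1,\{j\})$, the mean vanishes outside $C_j$, and on $C_j$ it equals

$$
\frac{\sum_{U\subseteq S_1\cap C_j}p_j(U)\,\beta_j(U)}{\sum_{U\subseteq S_1\cap C_j}p_j(U)}.
$$

We tabulate these sums by the fast zeta transform, which Koivisto & Sood (2004) used for local scores. Initialize

$$
F(U)=p_j(U)\,\big(1,\beta_j(U)\big)\in\mathbb R^{1+K}\qquad(U\subseteq C_j).
$$

This takes one linear solve per set, or $O(K^32^K)$ time in all. Then, for each $c\in C_j$ in turn, add $F(U\setminus\{c\})$ to $F(U)$ for every $U\ni c$. These additions take $O(K^22^K)$ time.

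By induction, once the elements of $D\subseteq C_j$ have been processed, $F(U)$ is the sum of the initial entries over all $U'$ with $U\setminus D\subseteq U'\subseteq U$. At the end, $F(S_1\cap C_j)$ therefore holds both the denominator and the numerator above. Looking it up and dividing takes $O(d)$ time. The table has $(K+1)2^K$ entries. ∎

## C. Means and Variances on Trees

**Proposition 3 (restated).** *On a tree, given the leaf moments, all averaged effects take $O(d^2M)$ time and $O(dM)$ space, and all variances take $O(d^3M)$ time and $O(d^2M)$ space.*

*Proof.* For a row vector $x$, compute $xA_N$ recursively by

$$
xA_L=x+(xm_L)e_j^\top,\qquad xA_T=\sum_c\phi_c\,(xA_{N_c}),\qquad xA_P=(xA_{N_1})A_{N_2}.
$$

In a tree, each node is called once, so a call at the root takes $O(dM)$ time and space. The $d$ choices $x=e_i^\top$ give all rows of $A_{\mathrm{root}}$. The space is reused between calls, and the output fits within it because $M\ge d$.

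For the variances, write $Y_N=(I-B_N)^{-1}$ and define the linear map $\Phi_N(Q)=\mathbb E[Y_N^\top QY_N]$ on $d\times d$ matrices. Then

$$
\begin{aligned}
\Phi_L(Q)&=Q+Qm_Le_j^\top+e_jm_L^\top Q+\operatorname{tr}(QW_L)\,e_je_j^\top,\\
\Phi_T(Q)&=\sum_c\phi_c\,\Phi_{N_c}(Q),\\
\Phi_P(Q)&=\Phi_{N_2}\big(\Phi_{N_1}(Q)\big).
\end{aligned}
$$

The first line expands $Y_L=I+b_Le_j^\top$, the second is the mixture rule, and the third follows from (4) and independence. All the expectations are finite, because mixtures and independent products preserve square integrability.

Each leaf or edge now costs $O(d^2)$, so a call at the root takes $O(d^2M)$ time and space. For $j\ne i$, the $(j,j)$ entry of $\Phi_{\mathrm{root}}(e_ie_i^\top)$ is $\mathbb E[E_{ij}(B)^2]$. Making one call for each $i$ and subtracting $\mathrm{BCE}(i,j)^2$ gives all the variances. ∎
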